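# Local synchronization times in a hemisphere for grids of arbitrary size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical consensus protocol on $\mathbb S^{d-1}$ synchronizes uniformly on each closed ball inside an open hemisphere. This paper examines how that uniformity degrades when the ball reaches down to height $\delta$ above the equator. The graphs are fixed $k$-dimensional grids with unit weights and arbitrarily many agents. We study the worst-case time after which the time-averaged distance between any two neighbors is at most $\epsilon$. If $k\le6$ or $d\le3$, this time is of order $\log(1/\delta)$. If $k\ge7$ and $d\ge k+1$, it is polynomial in $1/\delta$ for small $\epsilon$, and its exponent in the limit $\epsilon\to0$ is exactly $(k-2+\sqrt{k^2-8k+8})/(k-1)$. The proofs use the lifting of Thunberg, Markdahl, Bernard and Goncalves, in which the reciprocal norms of the lifted states turn out to solve a linear equation.

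## 1 Introduction

This paper concerns agents on $\mathbb S^{d-1}$, $d\ge2$, that move toward their neighbors. Thunberg et al. (2018) lifted such systems to a consensus protocol in $\mathbb R^d$. They proved that the agents synchronize, uniformly in the initial state, on every closed ball contained in an open hemisphere. They also identified the collapse of the lifted states to the origin as the obstacle to synchronization. Their convergence time depends in an unspecified way on the network and on the ball. We ask how far these two dependences can be removed.

Agreement across a whole grid takes longer as the grid grows, so a bound that is independent of the size must concern nearby agents. Two almost antipodal agents at height $\delta$ need time of order $\log(1/\delta)$ to approach each other. We show that, in a time-averaged sense, no unit-weight grid of dimension at most six needs more, whatever its size. From grid dimension seven on, and for spheres of large enough dimension, the logarithm is replaced by a power of $1/\delta$, and we find the exponent.

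Earlier hemisphere results concern one network at a time. Lageman and Sun (2016) proved attractivity, and Peng et al. (2023) determined the asymptotic exponential rate. That rate does not bound the transient near the equator. Outside hemispheres, convergence is almost global for fixed connected undirected graphs when $d\ge3$ (Markdahl et al., 2018). It can fail for directed graphs in discrete time (Sidorenko and Thunberg, 2026).

The number seven comes from the theory of harmonic maps. Energy minimizing maps into a closed hemisphere are smooth up to dimension six (Schoen and Uhlenbeck, 1984; Giaquinta and Souček, 1985), and the singular equator map is minimizing from dimension seven (Jäger and Kaul, 1983). The exponent $\gamma_k$ below is known from the linearization at that map, see also Biernat (2015). Garban and de Montgolfier (2026) study the regularity of static harmonic maps on lattices, and Li (2026) constructs self-similar continuum flows into hemispheres.

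Our upper bounds apply to arbitrary trajectories, which need not be symmetric, stationary or energy minimizing. They adapt the monotonicity argument of Struwe (1988), De Giorgi's iteration, and the counting of scales of Cheeger and Naber (2013). Accumulating the growth of a positive Jacobi field over many scales is an idea from minimal hypersurfaces, see Chodosh et al. (2024). The lattice has no exact monotonicity formula, and the lifting supplies the estimates that compensate for this.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean and Frobenius norms, and $p=[1,0,\dots,0]^T$ for the north pole. A *grid* is a finite box in $\mathbb Z^k$, and $i\sim j$ means $|i-j|=1$. The states $x_i\in\mathbb S^{d-1}$ obey
$$\dot x_i=(I-x_ix_i^T)\sum_{j\sim i}x_j. \tag{1}$$

The *local synchronization time* $\mathcal T_{k,d}(\epsilon,\delta)$ is the infimum of all $T_0>0$ such that
$$\frac1T\int_0^T|x_i-x_j|\,dt\le\epsilon$$
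for all $T\ge T_0$, all grids in $\mathbb Z^k$, all $i\sim j$, and all initial states with $\min_lp^Tx_l(0)\ge\delta$.

For $k\ge7$, let
$$\gamma_k=\tfrac12\Big(k-2-\sqrt{k^2-8k+8}\Big)\in(1,2]$$
be the smaller root of $\gamma(k-2-\gamma)=k-1$. The larger root is at least $3$.

**Theorem 1.** *Let $0<\epsilon<1$ and $0<\delta\le1/4$.*

1. *If $k\le6$ or $d\le3$, then*
$$\tfrac12\log\tfrac1{2\delta}\le\mathcal T_{k,d}(\epsilon,\delta)\le C(k,d,\epsilon)\log\tfrac1\delta .$$
2. *If $k\ge7$ and $a>2/\gamma_k$, then $\mathcal T_{k,d}(\epsilon,\delta)\le C(k,d,\epsilon,a)\,\delta^{-a}$.*
3. *If $k\ge7$, $d\ge k+1$ and $a<2/\gamma_k$, there are $\epsilon_0,\delta_0>0$ such that $\mathcal T_{k,d}(\epsilon,\delta)\ge\delta^{-a}$ for $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$.*

The exponent $2/\gamma_k$ equals $1$ for $k=7$ and tends to $2$ as $k\to\infty$.

Equation (1) is also well posed on all of $\mathbb Z^k$, as an equation in $\ell^\infty$. Repeated reflection in the half-integer hyperplanes bounding a grid extends any solution to $\mathbb Z^k$, so we work there. A solution remains one when lattice or ambient coordinates are added. Hence $\mathcal T_{k,d}$ is nondecreasing in $k$ and $d$, and part 3 gives a polynomial lower bound whenever $k\ge7$ and $d\ge8$.

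For functions on $\mathbb Z^k$, put
$$\Delta g_i=\sum_{j\sim i}(g_j-g_i),\qquad \mathcal L=\partial_t-\Delta,\qquad \mathcal E(g)=\sum_{\{i,j\}}|g_j-g_i|^2,$$
where the last sum is over edges. For functions on $\mathbb R^k$, $\Delta$ is the usual Laplacian. With $V_i=\frac12\sum_{j\sim i}|x_j-x_i|^2\in[0,4k]$, equation (1) reads
$$\mathcal Lx=Vx.$$

The kernel of $e^{s\Delta}$ satisfies the standard bounds
$$P_s(i,j)\le Cs^{-k/2},\qquad P_s(i,j)\ge c_As^{-k/2}\quad\text{if } s\ge1,\ |i-j|^2\le As. \tag{2}$$
Constants $c,C>0$ may depend on $k$ and $d$ and may change from line to line. Finally,
$$B_R=\{i:|i|\le R\},\qquad Q_R(t)=B_R\times[t-R^2,t+R^2].$$

## 3 The lifting on a grid

The lifted protocol of Thunberg et al. (2018) is
$$\dot z_i=\sum_{j\sim i}\frac{|z_i|}{|z_j|}(z_j-z_i),\qquad x_i=\frac{z_i}{|z_i|}.$$
Substituting $z_i=x_i/w_i$ shows that it is equivalent to (1) together with the linear equation
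$$\mathcal Lw=Vw,\qquad w_i=1/|z_i|. \tag{3}$$
By a *lift* we mean a solution of (3) with bounded positive initial values. Every lift satisfies $w(t+s)\ge P_sw(t)$. In the open northern hemisphere, $w=p^Tx$ is a lift.

**Proposition 1.** *For a lift $w$ and a finitely supported $\phi$,*
$$\sum_iV_i\phi_i^2\le\mathcal E(\phi)+\frac d{dt}\sum_i\phi_i^2\log w_i. \tag{4}$$
*For two solutions $x,x'$ of (1), let $f=|x'-x|$ and $U=\frac12(V+V')$. Then $\mathcal Lf\le Uf$ for almost every $t$. If $x'_i=x_{i+a}$ with $|a|=1$, then wherever $f_i>0$,*
$$\mathcal Lf_i\le U_if_i-\tfrac18f_i^2(f_{i+a}+f_{i-a}). \tag{5}$$

*Proof:* Multiply (3) by $\phi_i^2/w_i$ and sum. On each edge,
$$\phi_i^2(1-w_j/w_i)+\phi_j^2(1-w_i/w_j)\le(\phi_i-\phi_j)^2,$$
which gives (4).

The difference $v=x'-x$ is orthogonal to $x+x'$ and satisfies $\mathcal Lv=Uv+\frac12(V'-V)(x+x')$. Where $f_i>0$, it follows with $\nu=v/f$ that
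$$\mathcal Lf_i=U_if_i-\tfrac12\sum_{j\sim i,\ f_j>0}f_j|\nu_i-\nu_j|^2.$$
Where $f_i=0$, we have $\dot f_i=0$ almost everywhere.

For a shifted solution, $\nu_i^Tx_{i+a}=f_i/2$ and $\nu_{i+a}^Tx_{i+a}=-f_{i+a}/2$. Thus $|\nu_i-\nu_{i+a}|\ge f_i/2$, and similarly for $i-a$. This gives (5). ∎

The next estimate is a lattice counterpart of the classical interior gradient estimates for maps into a hemisphere.

**Proposition 2.** *Let $R\ge1$, and let $w$ solve $\mathcal Lw=Vw$ with $w\ge1$ on $B_R\times[t_0-R^2,t_0]$. Then at time $t_0$, for $j\sim0$,*
$$|x_0-x_j|\le CR^{-1}\sqrt{w_0w_j}.$$

*Proof:* We may assume $R\ge3$. Let $\sigma\in(0,1/4]$ be chosen below, and put
$$\alpha=\tfrac12-\sigma,\qquad \zeta_i(t)=\frac{R^2-|i|^2-(t_0-t)}R.$$
Let $M$ be the maximum of $\zeta_i|x_{i+a}-x_i|(w_iw_{i+a})^{-\alpha}$ over $|a|=1$, $t\le t_0$ and $\zeta_i(t)\ge3$. It suffices to bound $M$.

Suppose that $M$ is large and is attained at $(i,a,t)$. Then $\zeta_i\ge M/2$. The values of $\zeta$ at the neighbors of $i$ differ from $\zeta_i$ by at most $3$, so these neighbors are admissible too. For $H=\zeta^{-1/\sigma}$, Taylor's formula and $\zeta\le R$ give
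$$|\mathcal LH_i|/H_i\le C_\sigma\zeta_i^{-2}\le1.$$

Put $f_j=|x_{j+a}-x_j|$ and $F_j=Mw_j^\alpha w_{j+a}^\alpha H_j^\sigma$. We have $f_i=F_i$, $f_j\le F_j$ for $j\sim i$, and $\dot f_i\ge\dot F_i$. For $|b|=1$, let $A_b$ and $G_b$ be the arithmetic and geometric means of
$$\frac{w_{i+b}}{w_i},\quad\frac{w_{i+a+b}}{w_{i+a}},\quad\frac{H_{i+b}}{H_i},\quad1$$
with weights $\alpha,\alpha,\sigma,\sigma$. Set $\kappa_{\pm a}=f_i^2/8\le1/2$ and $\kappa_b=0$ otherwise. By (3) and (5),
$$\frac{\dot F_i}{F_i}=2\alpha U_i+\sigma\frac{\mathcal LH_i}{H_i}+\sum_b(A_b-1),\qquad
\frac{\dot f_i}{f_i}\le U_i+\sum_b\big((1-\kappa_b)G_b-1\big).$$
Hence
$$\sum_b\big[(1-\kappa_b)(A_b-G_b)+\kappa_bA_b\big]\le2\sigma U_i+\sigma C_\sigma\zeta_i^{-2}.$$

The sum $A_a+A_{-a}$ contains $w_{i+a}/w_i$ and its reciprocal, so it is at least $2\alpha\ge1/2$. Let $q\ge1$ be the largest of the displayed ratios of values of $w$, over all $b$. For the corresponding $b$ we have $A_b-G_b\ge\sigma(\sqrt q-1)^2$. To see this, replace $\sigma q+\sigma$ by $2\sigma\sqrt q$ and apply the inequality of the means. Therefore
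$$\frac{f_i^2}{16}+\frac\sigma2(\sqrt q-1)^2\le2\sigma U_i+\sigma C_\sigma\zeta_i^{-2}. \tag{6}$$

Since $U_i\le4k$, this bounds $q$ by a constant $q_k$ that is independent of $\sigma$. By the maximality of $M$, the states at the ends of any edge at $i$ or $i+a$ are at distance at most $2q_kf_i$. Thus $U_i\le4kq_k^2f_i^2$. Choose $\sigma=(256kq_k^2)^{-1}$. Then (6) gives $M^2\le\zeta_i^2f_i^2\le32\sigma C_\sigma$. ∎

## 4 Upper bounds

In this section we may assume $k\ge6$. We fix a solution and a lift, and consider agent $0$. The *logarithmic case* means that either $k=6$, or $d\le3$ and all states lie in the northern hemisphere.

The argument has three steps. At most times and scales the lift has bounded mean relative to its minimum. At most of these, the configuration is nearly stationary and nearly constant along rays. Such a configuration is either nearly constant, or it forces the lift to grow toward the center.

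### 4.1 Tame times

A time $t\ge R^2$ is *$(R,K)$-tame* if
$$\sum_{i\in B_R}w_i(s)\le KR^k\min_{Q_R(t)}w\qquad\text{whenever }|s-t|\le R^2.$$
When using this property we normalize the minimum to be $1$. Integrate (4), and apply Hölder's inequality with $(\log w)^k\le Cw$. For $\phi$ supported in $B_R$, this gives
$$\int_{t-R^2}^{t+R^2}\sum_iV_i\phi_i^2\,ds\le2R^2\mathcal E(\phi)+C_KR\,\|\phi^2\|_{\ell^{k/(k-1)}}. \tag{7}$$
We write $\Lambda=1+\log^+(w_0(T)/w_0(0))$.

**Proposition 3.** *For each $\eta>0$ there is $K$ such that, for all $R\ge1$ and $T>0$, the times in $[0,T]$ that are not $(R,K)$-tame have measure at most $\eta T+CR^2(\log R+\Lambda)$.*

*Proof:* We may assume $T\ge4R^2$. Let $L=\lceil2R\rceil$. Put $\xi_i=R^{-k}\prod_l\cos(\pi i_l/2L)$ on $[-L,L]^k$ and $\xi_i=0$ elsewhere. Let $N=\sum\xi_iw_i$. Since $\Delta\xi\ge-CR^{-2}\xi$, the function $\Psi(t)=\log N(t)+Ct/R^2$ is nondecreasing.

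By (2), $w\ge cN(t-2R^2)$ on $Q_R(t)$. Thus $t\ge2R^2$ is $(R,Ce^A)$-tame if $\Psi(t+R^2)-\Psi(t-2R^2)\le A$. The integral of this increment over $[2R^2,T-2R^2]$ is at most
$$3R^2\big(\Psi(T-R^2)-\Psi(0)\big)\le CT+CR^2(\log R+\Lambda),$$
because $N(T-R^2)\le Cw_0(T)$ and $N(0)\ge R^{-k}w_0(0)$. Apply Markov's inequality with $A$ large. ∎

**Proposition 4.** *For each $K$ there is $\epsilon_K>0$ with the following property. If $R\ge1$, $t$ is $(R,K)$-tame, and*
$$R^{-k-2}\int_{t-R^2}^{t+R^2}\sum_{B_R}|x_i-x_*|^2\,ds\le\epsilon_K$$
*for some $x_*\in\mathbb S^{d-1}$, then $|x_0(t)-x_j(t)|\le C/R$ for $j\sim0$.*

*Proof:* We may assume $R\ge8$. For $\tau\in[1/2,1]$, let $g=(\tau-x_*^Tx)_+\le3\tau$. Where $g>0$, we have $\mathcal Lg\le V(g-\tau)\le\frac23Vg$. The function $(g,w)\mapsto g^3/w^2$ is convex, so $q=g^3/w^2$ satisfies $\mathcal Lq\le0$. Consequently, for $r\ge1$ and $0<\lambda\le1$,
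$$q_i(s)\le C(\lambda r)^{-k-2}\int_{s-r^2}^s\sum_{|j-i|\le r}q_j+C\lambda^2\max_{(i+B_{r+1})\times[s-r^2,s]}q. \tag{8}$$
Indeed, run the random walk from $i$ backward in time. Stop it when it leaves $i+B_r$ or after a duration $s'\in[\lambda^2r^2/2,\lambda^2r^2]$. The exit probability is at most $2ks'/r^2$. Optional stopping, (2), and averaging over $s'$ give (8).

Put $R_l=R(\frac12+2^{-l-1})$ and $\tau_l=\frac12+2^{-l-2}$. Let $S_l$ be the part of $Q_{R_l}(t)$ where $x_*^Tx<\tau_l$. Let $\mu_l=\sup_{S_l}1/w$, with $\mu_l=0$ if $S_l$ is empty.

For $\tau=\tau_l$, we have $q\le8\mu_l^2$ and $q\le8\mu_l^3w$ on $Q_{R_l}(t)$. As long as $r=R2^{-l-3}\ge1$, (8) yields
$$2^{-3l}\mu_{l+1}^2\le CK2^{(k+2)l}\lambda^{-k-2}\mu_l^3+C\lambda^2\mu_l^2.$$
With $\beta=1/(k+4)$ and $\lambda=\mu_l^\beta$, we obtain
$$\mu_{l+1}\le C_K2^{kl}\mu_l^{1+\beta}.$$
For $l=0$, use $q\le C|x-x_*|^2$ instead, which gives $\mu_1\le C\epsilon_K^\beta$.

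Fix a small $\kappa=\kappa(K)$, and then $\epsilon_K$ small enough. Induction gives $\mu_l\le\kappa2^{-kl/\beta}$ up to an index with $2^l>R/8$. At that index $\mu_l<1/(KR^k)$. Tameness implies $w\le KR^k$, so $S_l$ is empty. Hence $x_*^Tx\ge1/2$ on $Q_{R/2}(t)$. Now apply Proposition 2 to the solution $2x_*^Tx$. ∎

### 4.2 Approximation by cones

Let $a_1,\dots,a_k$ be the coordinate vectors. The following quantities measure how far the configuration is from being stationary and constant along rays:
$$J_r(s)=r^{-k}\sum_{i\in B_r}\Big(r^4|\dot x_i|^2+\Big|\sum_li_l(x_{i+a_l}-x_i)\Big|^2\Big),\qquad D_r(t)=r^{-2}\int_{t-r^2}^{t+r^2}J_r\,ds.$$

**Proposition 5.** *For each $K$ there is $C_K$ such that, for every $M$, every $R\ge R_0(K,M)$ and every $(R,K)$-tame time $t$,*
$$\sum_{l=3}^{M+2}\int_{|s-t|\le R^2/25}J_{2^{-l}R}(s)\,ds\le C_KR^2. \tag{9}$$

*Proof:* Testing (3) with a spatial cutoff gives
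$$\int_{t-R^2}^{t+R^2}\sum_{B_{3R/4}}Vw\le C_KR^k.$$
On $Q_{R/2}(t)$, Proposition 2 gives $R|x_i-x_j|^3\le C(V_iw_i+V_jw_j)$. Hence the mean of $(R|x_i-x_j|)^3$ over this cylinder is at most $C_K$.

Since $|\dot x_i|^2=\dot x_i^T\Delta x_i$, summation by parts gives, for compactly supported $\phi_i(s)$,
$$\int\sum_i\phi_i|\dot x_i|^2=\frac12\int\sum_i\dot\phi_iV_i-\frac12\int\sum_{\{i,j\}}(\phi_j-\phi_i)(\dot x_i+\dot x_j)^T(x_j-x_i). \tag{10}$$
Take the square of a cutoff for $\phi$, and use Young's inequality and $|\dot x_i|^2\le CV_i$. This bounds the mean of $|R^2\dot x|^2$ over $Q_{R/3}(t)$ by $C_K$.

It suffices to bound the upper limit of $R^{-2}$ times the left side of (9), independently of $M$, along any sequence of solutions and tame times with $R\to\infty$. Put
$$u_R(y,s)=x_{\lfloor Ry\rfloor}(t+R^2s),\qquad |y|<\tfrac14,\ |s|<\tfrac1{16}.$$
By the two bounds above, a subsequence has the following limits:

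- $u_R\to u$ in $L^3$;
- the difference quotients converge weakly to $\nabla u$ in $L^3$;
- $R^2V$ converges weakly to some $e$ in $L^{3/2}$;
- $\partial_su_R$ converges weakly to $u_s$ in $L^2$, and $|\partial_su_R|^2$ converges weakly to a measure $\nu\ge|u_s|^2$.

Then $u_s=\Delta u+eu$, so $u(\cdot,s)\in W^{2,3/2}_{\rm loc}$ for almost every $s$. As $|u|=1$, we get $e=-u^T\Delta u=|\nabla u|^2$. The difference quotients therefore converge strongly in $L^2_{\rm loc}$, and (10) becomes
$$\int\phi\,d\nu=\frac12\int e\phi_s-\int u_s^T(\nabla\phi\cdot\nabla u). \tag{11}$$
The regularity $W^{2,3/2}\cap W^{1,3}$ permits multiplying the equation by $X\cdot\nabla u$, for a smooth compactly supported vector field $X$, and integrating by parts:
$$\int u_s^T(X\cdot\nabla u)=\int\Big(\tfrac12e\operatorname{div}X-\sum_{l,m}\partial_lX_m\,\partial_lu^T\partial_mu\Big). \tag{12}$$

Let $\xi$ be a product of cutoffs in $y$ and $s$, equal to $1$ for $|y|\le1/5$ and $|s|\le1/25$. For $0<\kappa<1$, put $\varrho=(|y|^2+\kappa)^{1/2}$ and
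$$I_1=\int\xi\varrho^{4-k}d\nu,\quad I_2=\int\xi\varrho^{2-k}u_s^T(y\cdot\nabla u),\quad I_3=\int\xi\varrho^{-k}|y\cdot\nabla u|^2.$$
Applying (7) to a cutoff times $\varrho^{(4-k)/2}$ gives $\int_{\operatorname{supp}\xi}e\varrho^{4-k}\le C_K$, uniformly in $\kappa$.

Use $\phi=\xi\varrho^{4-k}$ in (11) and $X=\xi\varrho^{2-k}y$ in (12). Since $\operatorname{div}(\varrho^{2-k}y)\ge2\varrho^{2-k}$, we find
$$I_1\le(k-4)I_2+C_K,\qquad(k-2)I_3\le I_2+C_K.$$
By Young's inequality,
$$I_2\le\frac{I_1}{2(k-2)}+\frac{k-2}2I_3\le\frac{k-3}{k-2}I_2+C_K.$$
Thus $I_1+I_3\le C_K$. Let $\kappa\to0$. The claim follows from $\sum_l2^{lm}1_{\{|y|\le2^{-l}\}}\le2|y|^{-m}$ for $m=k-4$ and $m=k$. ∎

A *stable cone* is a map $u\in H^1_{\rm loc}(\mathbb R^k;\mathbb S^{d-1})$ with $y\cdot\nabla u=0$ such that, for $e=|\nabla u|^2$,
$$\Delta u+eu=0,\qquad\int e\phi^2\le\int|\nabla\phi|^2\quad(\phi\in C_c^\infty). \tag{13}$$
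The inequality extends to compactly supported $\phi\in H^1$. We write $y=r\omega$ with $|\omega|=1$, and $\nabla_S$ for the gradient on $S=\mathbb S^{k-1}$.

The next proposition is the Bochner argument behind the results of Schoen–Uhlenbeck and Giaquinta–Souček. We give it in a form that allows singularities on $S$.

**Proposition 6.** *If $k=6$, or if $d\le3$ and $p^Tu\ge0$, every stable cone $u$ is constant. For a nonconstant stable cone and any $\lambda<k-1$, there is a smooth $g>0$ on $S$ with*
$$\int_Sg^2=1,\qquad\int_S\big(eg^2-|\nabla_Sg|^2\big)\ge\lambda.$$

*Proof:* Let $u'=u(\cdot+\tau a_l)$, $e'=|\nabla u'|^2$, $v=u'-u$ and $\bar u=(u+u')/2$. Then $v\perp\bar u$. Testing the equation for $v$ with $\phi^2v$ gives
$$\int|\nabla(\phi v)|^2=\int\frac{e+e'}2\phi^2|v|^2+\int|v|^2|\nabla\phi|^2. \tag{14}$$
By (13), the first term on the right is at most $\int|\nabla(\phi|v|)|^2$. Also,
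$$|\nabla v|^2-|\nabla|v||^2\ge|\bar u^T\nabla v|^2=|v^T\nabla\bar u|^2.$$
Divide by $\tau^2$ and let $\tau\to0$. Fatou's lemma gives $\partial_lu\in L^4_{\rm loc}$. Then (14) gives $u\in H^2_{\rm loc}$, and it holds in the limit with $v=\partial_lu$ and $e'=e$.

Write $\nabla u=r^{-1}Y(\omega)$, with $Y$ a $d\times k$ matrix, and let $f=|Y|$. Summing over $l$ and taking $\phi$ radial, we obtain
$$\int_S\big(|\nabla_SY|^2+(k-3)f^2\big)=\int_Sf^4.$$

Differentiate $u^TY=0$ and $Y\omega=0$ along a unit tangent vector $b$:
$$u^T\partial_bY=-(Yb)^TY,\qquad(\partial_bY)\omega=-Yb.$$
The matrices $uu^T\partial_bY$, $(\partial_bY)\omega\omega^T$ and $Y$ are mutually orthogonal. Hence $|\nabla_SY|^2\ge|Y^TY|^2+f^2+|\nabla_Sf|^2$. If $\operatorname{rank}Y\le m$ almost everywhere, then $|Y^TY|^2\ge f^4/m$, and so
$$\int_S\big(|\nabla_Sf|^2+(k-2)f^2\big)\le\Big(1-\frac1m\Big)\int_Sf^4. \tag{15}$$

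The choice $m=k-1$ is always allowed. It gives
$$\int_S\big(f^4-|\nabla_Sf|^2\big)\ge(k-1)\int_Sf^2.$$
Approximating $f$ in $H^1\cap L^4$ by smooth positive functions and normalizing yields $g$.

Testing (13) with $f$ times radial functions bounds the same integral by $\frac{(k-2)^2}4\int_Sf^2$, the factor being the optimal radial Hardy constant. For $k=6$ this forces $f=0$.

If $p^Tu\ge0$, integrating the equation over $S$ gives $\int_Sf^2p^Tu=0$. Thus $p^Tu=0$ and $p^TY=0$ almost everywhere on $\{f>0\}$, so $\operatorname{rank}Y\le d-2$. For $d\le3$, (15) with $m=1$ gives $f=0$. ∎

**Proposition 7.** *Fix $K$. Outside the logarithmic case, also fix $0<\gamma<\gamma_k$. There is a power of two $n$ with the following property. Suppose that $R\ge n^2$, that $t$ is both $(R,K)$-tame and $(\rho,K)$-tame for $\rho=R/n$, and that $D_R(t)\le n^{-k-1}$. Then at least one of the following holds:*

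*(a) $|x_0(t)-x_j(t)|\le C/\rho$ for $j\sim0$;*

*(b) $\min_{Q_{\theta\rho}(t)}w\ge\theta^{-\gamma}\min_{Q_\rho(t)}w$ for some $\theta\in\{\frac12,\frac14,\dots\}$.*

*In the logarithmic case, (a) holds.*

*Proof:* Otherwise there are counterexamples with $n\to\infty$. Put $u_n(y,s)=x_{\lfloor\rho y\rfloor}(t+R^2s)$ for $|s|\le1$. By (7), every $\phi\in C_c^\infty(\mathbb R^k)$ satisfies
$$\limsup_n\int_{-1}^1\!\int\rho^2V\phi^2\,dy\,ds\le2\int|\nabla\phi|^2,$$
since the last term in (7) contributes $O(1/n)$. On compact sets, the squared $L^2$ norms of $\partial_su_n$ and of the discrete version of $y\cdot\nabla u_n$ are at most $n^kD_R(t)\le1/n$.

Hence a subsequence converges in $L^2_{\rm loc}(\mathbb R^k)$, uniformly in $s$, to a map $u(y)$ with $y\cdot\nabla u=0$. The inequality in (13) follows by lower semicontinuity.

For the equation in (13) we use the device of Chen (1989). The identity $x_i\wedge\dot x_i=\sum_{j\sim i}x_i\wedge(x_j-x_i)$ has summands that are antisymmetric in $i,j$. After summation by parts it passes to the limit as $\operatorname{div}(u\wedge\nabla u)=0$, which is equivalent to $\Delta u+eu=0$. Thus $u$ is a stable cone.

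If $u$ is constant, Proposition 4 at scale $\rho$ gives (a) for large $n$, a contradiction. By Proposition 6, this settles the logarithmic case.

Suppose that $u$ is nonconstant. Choose $\gamma<\gamma'<\gamma_k$, and take $g$ from Proposition 6 with $\lambda=\gamma'(k-2-\gamma')$. Then $\psi=r^{-\gamma'}g(\omega)$ satisfies
$$\int_S(e\psi^2+\psi\Delta\psi)(r\omega)\,d\omega\ge0\qquad(r>0). \tag{16}$$

From now on, use the variables $y=i/\rho$ and $s=(\text{time}-t)/\rho^2$, and normalize $\min_{Q_\rho(t)}w=1$. By tameness, a subsequence of $\log w$ converges weakly in $L^2$ on the unit cylinder to some $\ell\ge0$. For $i\ne0$, put $\psi_i=\psi(i/\rho)$ and $v_i=\log(w_i/\psi_i)$. Away from the origin, (3) and $\exp v\ge1+v$ give
$$\psi_i^2\dot v_i\ge V_i\psi_i^2+\psi_i\Delta\psi_i+\sum_{j\sim i}\psi_i\psi_j(v_j-v_i).$$

Test this with nonnegative radial functions and pass to the limit. The terms containing $v$ are linear, and the term containing $V$ is lower semicontinuous. By (16), the function $\bar v(r,s)=\int_Sg^2(\ell-\log\psi)\,d\omega$ satisfies
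$$\bar v_s\ge\bar v_{rr}+\frac{k'-1}r\bar v_r,\qquad k'=k-2\gamma'>3,$$
in distributions on $(0,1)\times(-1,1)$. Moreover, $\bar v\ge\gamma'\log r-C$.

The function $\log(r^2+s+1)$ is a subsolution, and $r^{2-k'}$ is a solution. For a suitable $C'$ and every $\kappa>0$, the supersolution
$$\bar v-\tfrac{\gamma'}2\log(r^2+s+1)+C'+\kappa r^{2-k'}$$
is nonnegative near $r=0$ and wherever $s+1\le8r^2$. By the minimum principle it is nonnegative throughout. Letting $\kappa\to0$ gives
$$\int_Sg^2\ell\,d\omega\ge\gamma'\log(1/r)-C\qquad(s\ge-\tfrac12).$$

Fix a small dyadic $\theta$. By weak convergence, Jensen's inequality and the boundedness of $g$, the mean of $w$ over $\{|y|\le\theta\}\times[-3\theta^2,-2\theta^2]$ is at least $c\theta^{-\gamma'}$ for large $n$. By (2), $w\ge c\theta^{-\gamma'}$ on $Q_{\theta\rho}(t)$. Here $c$ may depend on $g$ but not on $\theta$. For $\theta$ small enough this is (b), a contradiction. ∎

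### 4.3 Counting scales

**Proposition 8.** *Suppose that $k\le6$, or that $d\le3$ and all states lie in the northern hemisphere. For each $\epsilon>0$ there is $C=C(k,d,\epsilon)$ such that, for every lift, all $i\sim j$ and all $T>0$,*
$$\int_0^T|x_i-x_j|\,dt\le\epsilon T+C\Big(1+\log^+\frac{|z_i(0)|}{|z_i(T)|}\Big). \tag{17}$$

*Proof:* We may assume $k\ge6$ and $i=0$. The first part of the proof is also valid outside the logarithmic case.

Given $\eta\in(0,1)$, take $K$ from Proposition 3, $n$ from Proposition 7, and $C_K$ from Proposition 5. Fix an integer $M\ge200C_Kn^{k+1}/\eta$. Call an integer $l$ *good for $t$* if the hypotheses of Proposition 7 hold with $R=2^l$, and *bad* otherwise.

Let $m$ be large and $R=2^{m+3}$. Cut $[0,T]$ into at most $100T/R^2+1$ intervals of length at most $R^2/100$. Apply (9) once in each interval that contains an $(R,K)$-tame time. Since $1/100+1/64<1/25$, we get
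$$\sum_{l=m-M+1}^m\int_{\{t\le T:\ t\text{ is }(R,K)\text{-tame}\}}D_{2^l}(t)\,dt\le200C_K(T+R^2).$$
Now use Markov's inequality, and Proposition 3 at the scales $R$, $2^l$ and $2^l/n$. For all $m\ge m_0$, with $m_0$ independent of the solution and of $T$,
$$\frac1M\sum_{l=m-M+1}^m\operatorname{meas}\{t\le T:l\text{ is bad for }t\}\le4\eta T+C4^m(m+\Lambda). \tag{18}$$
Enlarge $m_0$ so that alternative (a) implies $|x_0-x_j|\le\eta$ for every $l>m_0-M$.

In the logarithmic case, take $m=m_0$. Some $l$ is then good outside a set of times of measure $4\eta T+C_\eta\Lambda$. Hence $\int_0^T|x_0-x_j|\le9\eta T+2C_\eta\Lambda$, which is (17). ∎

For $k\le6$, inequality (17) needs no hemisphere assumption. It says that two neighbors can disagree for a positive fraction of the time only if their lifted states contract exponentially toward the origin. Taking $w=p^Tx\in[\delta,1]$ proves the upper bound in part 1 of Theorem 1.

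**Proposition 9.** *Part 2 of Theorem 1 holds.*

*Proof:* By part 1 we may assume $d\ge4$. Choose $0<\gamma<\gamma_k$ and $\eta>0$ with
$$\gamma(1-5\sqrt\eta)>2/a,\qquad\eta+2\sqrt\eta\le\epsilon.$$
Use the lift $w=p^Tx\in[\delta,1]$. Let $T\ge\delta^{-a}$ be large, so that $\Lambda=O(\log T)$. Let $m$ be the largest integer in $m_0+M\mathbb N$ for which the last term in (18) is at most $\eta T$. Then $4^m=T^{1-o(1)}$, uniformly in $\delta$.

Sum (18) over the blocks of length $M$ in $(m_0,m]$. Outside a set of times of measure $\sqrt\eta\,T$, at most $5\sqrt\eta\,m$ of these integers are bad. Suppose that $|x_0(t)-x_j(t)|>\eta$ at such a time. Then (b) holds at every good $l$ in this range.

The minimum of $w$ over the part of $Q_{2^l/n}(t)$ with nonnegative times can only increase as $l$ decreases. Start from $l=m$. At a bad $l$, decrease $l$ by one. At a good $l$, decrease it by $\log_2(1/\theta)$, which multiplies the minimum by at least $\theta^{-\gamma}$. On reaching $l\le m_0$, we obtain
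$$T^{1/a}\ge\frac1\delta\ge2^{\gamma(m-m_0-5\sqrt\eta\,m)}=T^{\gamma(1-5\sqrt\eta)/2-o(1)}.$$
This is false for $T\ge T_0(k,d,\epsilon,a)$. Thus the time average of $|x_0-x_j|$ is at most $\eta+2\sqrt\eta$ for all $T\ge\max\{T_0,\delta^{-a}\}$. ∎

## 5 Lower bounds

Place two neighboring agents at height $\delta$ on opposite meridians. Their common height $h$ satisfies $\dot h\le2h$. Their distance is therefore at least $\sqrt3$ until time $\frac12\log\frac1{2\delta}$. This completes part 1 of Theorem 1.

For part 3, we first construct a trajectory that stays near a discretized harmonic map.

**Proposition 10.** *Let $k\ge7$, $d=k+1$ and $\gamma_k<\gamma<3$. There are $\epsilon_1>0$ and a solution $x'$ of (1) on $\mathbb Z^k$, contained in the open northern hemisphere, such that $|x'_0(t)-x'_j(t)|\ge\epsilon_1$ for all $t\ge0$ and $j\sim0$. Its lift with $w'(0)\equiv1$ satisfies $w'_i(t)\le C(1+t)^{\gamma/2}$ for all $i$ and $t$.*

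*Proof:* **The profile.** Following Jäger and Kaul (1983), let $u=(\cos\varphi,\ \omega\sin\varphi)$, where $\varphi\sim r$ as $r\to0$ and, with $s=\log r$,
$$\varphi_{ss}+(k-2)\varphi_s=(k-1)\sin\varphi\cos\varphi.$$
This orbit is a branch of the unstable manifold of the origin. The map $u$ is harmonic, and it is Lipschitz near $0$, hence smooth.

The region $0<\varphi<\pi/2$, $0<\varphi_s<\gamma_k\cos\varphi$ is forward invariant. Indeed, $\varphi_{ss}>0$ on its lower boundary, and on its upper boundary
$$(\gamma_k\cos\varphi-\varphi_s)_s=(k-2)\gamma_k\cos\varphi\,(1-\sin\varphi)>0.$$
Since $\gamma_k^2\le k-1$, it follows that
$$e=|\nabla u|^2=r^{-2}\big(\varphi_s^2+(k-1)\sin^2\varphi\big)\le(k-1)r^{-2}.$$
The orbit tends to the node $(\pi/2,0)$, whose eigenvalues are both below $-1$. Thus the derivatives of order $m\ge0$ of $u-(0,\omega)$ are $O(r^{-1-m})$.

**The discretization.** We cancel the leading lattice error at infinity. Choose a smooth tangent field $\beta:S\to\mathbb R^k$ such that
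$$\Delta_S\beta-(k-7)\beta+\frac{r^4}{12}\sum_l\partial_l^4\omega\quad\text{is parallel to }\omega, \tag{19}$$
where $\Delta_S$ acts componentwise. Tangent fields satisfy $|\nabla_S\beta|^2\ge|\beta|^2$, so $\beta$ exists by the Lax–Milgram theorem and elliptic regularity.

Let $b:\mathbb R^k\to p^\perp$ be smooth and equal to $(0,r^{-2}\beta)$ for $r\ge1$. For large $\rho$, put
$$\bar x_i=\frac{u+\rho^{-2}b}{|u+\rho^{-2}b|}(i/\rho).$$
These points lie in the open northern hemisphere.

Write $\gamma(k-2-\gamma)=k-1+4c_0$, where $c_0>0$. Put $\varrho=(r^2+\kappa)^{1/2}$, with $\kappa>0$ so small that $\varrho^2e\le k-1+c_0$. Constants may now depend on $\gamma$, and continuum functions are evaluated at $y=i/\rho$.

Since $u^Tb=O(\varrho^{-3})$, with corresponding bounds on derivatives, Taylor's formula gives
$$\rho^2\Delta\bar x+e\bar x=\rho^{-2}\Big[\Delta b+eb+\tfrac1{12}\sum_l\partial_l^4u\Big]+O(\rho^{-2}\varrho^{-5}).$$
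By (19), the bracket is an $O(\varrho^{-4})$ multiple of $\bar x$, up to an error $O(\varrho^{-5})$. With $\bar V_i=-\bar x_i^T\Delta\bar x_i$, we conclude that
$$\rho^2\bar V=e+O(\rho^{-2}\varrho^{-4}),\qquad|\Delta\bar x+\bar V\bar x|\le C\rho^{-4}\varrho^{-5}.$$

**The barrier.** On $\mathbb R^k$ we have $-\Delta\varrho^{-\gamma}\ge\gamma(k-2-\gamma)\varrho^{-\gamma-2}$. For large $\rho$, the lattice function $\psi=\varrho^{-\gamma}$ therefore satisfies
$$-\Delta\psi-\bar V\psi\ge2c_0\rho^{-2}\varrho^{-2}\psi. \tag{20}$$

Let $x'$ solve (1) with $x'(0)=\bar x$. Put $f=|x'-\bar x|$ and $\hat f_i=\max_{|j-i|\le1}f_j$. Then
$$V'\le\bar V+E(f),\qquad E(f)=C(\rho^{-1}\varrho^{-1}\hat f+\hat f^2).$$
The computation in Proposition 1 gives
$$\dot f\le\Delta f+(\bar V+E(f))f+C\rho^{-4}\varrho^{-5}. \tag{21}$$
The right side at $i$ is nondecreasing in $f_j$ for $j\ne i$, and it is locally Lipschitz on $\ell^\infty$. Hence the comparison principle applies.

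Take $F=\rho^{-3/2}\psi$. Since $1<\gamma<3$, both $E(F)$ and $\rho^{-4}\varrho^{-5}/F$ are $O(\rho^{-5/2}\varrho^{-2})$. By (20), $F$ is a stationary supersolution of (21) for large $\rho$, so $f\le F$ at all times. As $|\bar x_0-\bar x_j|=(1+o(1))/\rho$, we can fix $\rho$ and take $\epsilon_1=1/(2\rho)$.

**The lift.** The same estimates give $V'\le C\varrho^{-2}$ and $-\Delta\psi-V'\psi\ge cV'\psi$. For $T\ge1$, put $W=\exp(t/T)(1+A\psi)$. Then
$$(\mathcal L-V')W\ge\exp(t/T)\big(T^{-1}-V'+cAV'\psi\big).$$
Where $V'>1/T$, we have $\psi\ge cT^{-\gamma/2}$. The right side is thus nonnegative for $A=CT^{\gamma/2}$. Hence $w'\le W\le CT^{\gamma/2}$ on $[0,T]$. ∎

**Proposition 11.** *Part 3 of Theorem 1 holds.*

*Proof:* We may assume $d=k+1$. Choose $\gamma\in(\gamma_k,3)$ with $2/\gamma>a$, and take $x'$ and $w'$ from Proposition 10. Obtain $x(0)$ from $x'(0)$ by moving each state of height less than $\delta$ along its meridian to height $\delta$. Then $|x(0)-x'(0)|\le2\delta$ at every site.

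The lift of $x$ with $w(0)\equiv1$ satisfies $w\le p^Tx/\delta\le1/\delta$. By concavity of the geometric mean, $\mathcal L\sqrt{ww'}\ge\frac12(V+V')\sqrt{ww'}$. Proposition 1 and comparison give
$$|x_i-x'_i|\le2\delta\sqrt{w_iw'_i}\le C\delta^{1/2}(1+t)^{\gamma/4}.$$
For small $\delta$, it follows that $|x_0-x_j|\ge\epsilon_1/2$ up to time $T=c\delta^{-2/\gamma}\ge\delta^{-a}$.

Restrict $x(0)$ to boxes that exhaust $\mathbb Z^k$. By the Arzelà–Ascoli theorem and uniqueness, the solutions on these grids converge to $x$ at each site, uniformly on $[0,T]$. Some finite grid therefore has $|x_0-x_j|>\epsilon_1/4$ throughout $[0,T]$. Take $\epsilon_0=\epsilon_1/4$. ∎

**Corollary 1.** *On $\mathbb Z^k$ with $k\le6$ or $d\le3$, every solution starting in an open hemisphere satisfies $\frac1T\int_0^T|x_i-x_j|\,dt\to0$ for all $i,j$. For $k\ge7$ and $d\ge8$, both this statement and (17) fail.*

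*Proof:* After a rotation, apply (17) with $w=p^Tx$ along a path from $i$ to $j$. For the failure, use Proposition 10 with $k=7$ and add coordinates. ∎

## 6 Conclusions

On fixed unit-weight grids, the hemisphere theorem has a local, time-averaged form that is independent of the number of agents. The cost of approaching the equator is logarithmic when $k\le6$ or $d\le3$. When $k\ge7$ and $d\ge k+1$, it is polynomial for small tolerances, with limiting exponent $2/\gamma_k$. The lifted states explain the difference. In the first regime, persistent disagreement forces exponential contraction toward the origin. In the second, a polynomial rate is possible.

For $k\ge7$ and $4\le d\le k$, the polynomial upper bound holds, but we have not determined the true order. We also make no claim about bounds at every instant, or about switching graphs.
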